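# The Capacity of a Low-Rank Compensator: Rank Thresholds for Motor Unit Extraction under Generic Polynomial Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-time-invariant ICA extracts motor units from surface electromyography by placing a scheduled rank-$r$ compensator before a static separator. Its existing exact guarantee requires the whole drift to have rank $r$. We ask how many units such a compensator can tolerate when every unit drifts in its own way. We study held postures and known mixing that is polynomial of degree $d$ in $p$ joint angles, and we allow arbitrary scheduling functions. For one joint, $N$ channels, $m\le N-d$ interfering units and generic waveforms, the least rank that isolates a unit up to a filter is exactly $\lfloor dm/(N-m)\rfloor$. For any number of joints, large arrays whose waveforms have a Gaussian component show a sharp threshold in the ratio of units to channels. The threshold is $\max_{k\le r+1}k/\mu(k)$, where $\mu$ is Macaulay's growth function. Below it, sufficiently long filters recover the spike train to any accuracy with bounded noise gain. Above it, the error stays bounded away from zero for every schedule and filter length, even without noise. In this large-array limit the required rank is exponential in the number of joints: for linear drift and one unit per two channels, it is $4^{p+o(p)}$.

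## 1 Introduction

Movement changes the motor unit action potentials (MUAPs) seen by a surface electromyography (EMG) array, so a filter that separates a unit at one posture can fail at another. HarmonICA, introduced by Clarke et al. [1], corrects for this with a compensator $A=I+UV^\top$. A neural network schedules $U$, while $V$ is fixed in time. The number of columns of $V$ is the rank of the compensator.

The theory in [1] shows that rank $r$ suffices when the drift of the whole mixture has rank $r$ in a fixed subspace. A pool of units that drift in unrelated directions violates this condition. Nevertheless, rank 3 works on a single-joint benchmark with up to 101 units, and rank 7 adds only about 2% in yield. Clarke et al. expect several joints to need more. These observations suggest a question: how many independently drifting units can a given rank support?

To extract one unit, the compensator need not invert the drift. It only has to select, at each posture, a good filter from a fixed space of dimension $r+1$. Every additional basis filter supplies new coefficients. Multiplying its schedule by the drift also creates new interference terms, which must be cancelled. The balance depends on how slowly a space of functions can grow under multiplication by polynomials.

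We show that this balance determines the rank, in models with polynomial drift and held postures. For large arrays with a Gaussian component in the waveforms, each rank has an explicit capacity that separates stable recovery from an error floor (Theorem 1). The converse covers all measurable schedules, and monomial schedules attain the threshold. At a fixed ratio of units to channels, the rank needed in this limit grows exponentially with the number of joints, although linear drift confines each MUAP to a $p$-dimensional affine space (Proposition 1). For finite arrays and generic waveforms we give explicit bounds, and an exact formula for one joint (Theorem 2).

## 2 Related Work

**Separation under time-varying mixing.** The constant separating vector model of Koldovský et al. [2] assumes that one filter works throughout a recording, which is the case $r=0$. Derivative constraints widen the nulls of a static beamformer against moving interferers [3]. Barhumi, Leus and Moonen construct time-varying zero-forcing equalisers by expanding channel and equaliser in a prescribed basis [4, 5]. Our constructions use the same device. Our lower bounds optimise over the basis as well, as they must when a network learns the schedule.

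**Null vectors of polynomial matrices.** In one variable, the least degree of a null vector of a generic $m\times N$ matrix of degree $d$ is $\lfloor dm/(N-m)\rfloor$; see Van Dooren and Dopico [6], building on Forney [7]. In several variables, Coskun, Huizenga and Smith [8] prove a maximal rank theorem in each fixed degree for sufficiently large matrices. They combine Macaulay's theorem [9] with an incidence count, and the proof of Theorem 2(d) is a dual form of that count. These results concern degree. Compensator rank concerns the dimension spanned by the values of a null vector, which can be small when its degree is large. We bound this dimension with no restriction on degree, and we also exclude approximate null vectors.

**Expansion and random matrices.** Solving a linear system on a set that grows slowly under multiplication is Tamari's argument for amenable group rings. Bartholdi uses generic matrices for the converse [10]. Dimension counts for matrix polynomials of bounded rank appear in [11]. Haagerup and Thorbjørnsen bound the spectrum of Gaussian matrices with fixed operator coefficients [12]. We need uniformity over schedules, and obtain it by combining the standard net method [13] with a stable form of Macaulay's inequality.

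## 3 Method

We reduce the compensator to a constraint on the span of its filters, then define the capacity associated with that constraint.

### 3.1 Preliminaries

**Convolutive model.** There are $N$ channels and $M=m+1\ge2$ units. The posture $\theta$ lies in $\Theta=[-1,1]^p$, which carries the uniform probability measure. At a held posture,

$$
x(t)=\sum_{q=0}^{Q-1}H_q(\theta)s(t-q)+\omega(t),\qquad 
H(\theta,z)=\sum_qH_q(\theta)z^q=\big[\,h(\theta,z)\ \ J(\theta,z)\,\big].
$$

The column $h$ belongs to the target unit, and $J$ holds the $m$ interferers. We write $\mathbb T$ for the unit circle, also with its uniform probability measure.

**Compensated filter.** Let $x_s(t)\in\mathbb R^{NL}$ stack $L$ delayed copies of the signal, and let $W_{\rm pre}$ be a fixed preprocessing matrix. The output of the model in [1] is

$$
w^\top\big(I+U(\theta)V^\top\big)W_{\rm pre}x_s(t)=f(\theta)^\top x_s(t),\qquad 
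f(\theta)=W_{\rm pre}^\top\big(w+VU(\theta)^\top w\big). \tag{1}
$$

Call the dimension of the span of a vector function's values its *width*. By Eq. 1, a compensator of rank at most $r$ gives a filter of width at most $r+1$. Our lower bounds use only this fact, so they hold for every $L$ and $W_{\rm pre}$. Our constructions take $L$ sufficiently large and work with any invertible $W_{\rm pre}$.

**Recovery criteria.** Identify $f(\theta)$ with a polynomial vector $f(\theta,z)$ of degree below $L$ in $z$. Norms of polynomials in $z$ are Euclidean norms of their coefficients. The filter *isolates* the target at $\theta$ if $J^\top f=0$ and $h^\top f\ne0$ as polynomials in $z$. This is recovery up to a per-unit filter. Recovery of the spike train itself is measured by

$$
\operatorname{err}(\theta)=\min_{\ell\ge0}\big\|H(\theta,\cdot)^\top f(\theta,\cdot)-z^\ell e_1\big\|^2 .
$$

For standardised, white, uncorrelated sources, this is the noiseless mean squared error at the best delay. White sensor noise of variance $\sigma^2$ adds $\sigma^2\|f(\theta)\|^2$.

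### 3.2 Growth Function and Capacity

Let $\mathcal P$ be the polynomials in $\theta$ of degree at most $d\ge1$, with monomial basis $\phi_1,\dots,\phi_n$. For a space of functions $\mathcal W$, let $\mathcal{WP}$ be the span of all products. Order the monomials by degree and then lexicographically:

$$
u_1,u_2,\ldots=1,\ \theta_1,\dots,\theta_p,\ \theta_1^2,\ \theta_1\theta_2,\ldots
$$

Put $\mathcal W_k=\operatorname{span}(u_1,\dots,u_k)$, and let $i_b$ be the largest index of a variable in $u_b$, with $i_1=0$. Define $\mu(0)=0$ and

$$
\mu(k)=\dim\mathcal W_k\mathcal P=\sum_{b=1}^k\binom{p-i_b+d}{d}. \tag{2}
$$

The formula holds because, for $b\ge2$, the new products are $u_b$ times the monomials of degree exactly $d$ in $\theta_{i_b},\dots,\theta_p$.

Macaulay's theorem [9], in dehomogenised form, states that every finite-dimensional space $\mathcal W$ of real or complex polynomials satisfies

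$$
\dim\mathcal{WP}\ge\mu(\dim\mathcal W). \tag{3}
$$

We define the *capacity* of rank $r$ as

$$
\lambda_r=\max_{1\le k\le r+1}\frac{k}{\mu(k)}.
$$

### 3.3 Assumptions

We use one model for large arrays and another for finite arrays.

**(A1) Gaussian component.** $N\to\infty$ with $M/N\to\lambda\in(0,\infty)$, and

$$
H(\theta,z)=H^0(\theta,z)+\frac{\tau}{\sqrt N}\sum_{a=1}^n\phi_a(\theta)G_a .
$$

The $G_a$ are independent $N\times M$ matrices with independent standard Gaussian entries. The deterministic part $H^0$ is a real polynomial in $z$. On $\Theta\times\mathbb T$ it is bounded by $C_0$ and $C_0$-Lipschitz in operator norm. The parameters $p,d,r,C_0$ and $\tau>0$ are fixed.

**(A2) Generic polynomial drift.** $N,M,Q$ are fixed, and the entries of every $H_q$ lie in $\mathcal P$. Statements hold for Lebesgue-almost every choice of their coefficients.

Our bounds under (A1) depend on $H^0$ only through $C_0$. By conditioning, they also cover independent Gaussian coefficients at a fixed number of lags. We write "w.h.p." for probability tending to one.

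## 4 Results

All proofs are in Appendix A.

### 4.1 Main result

**Theorem 1 (sharp capacity).** *Assume (A1). The constants $c$, $C$ and the length $L$ in (b) do not depend on $N$.*

*(a) If $\lambda>\lambda_r$, there is $c>0$ such that, w.h.p., every compensator of rank at most $r$, with any measurable schedule and any filter length, satisfies*

$$
\int_\Theta\operatorname{err}(\theta)\,d\theta\ge c .
$$

*(b) Suppose that $\lambda<\lambda_r$ and that $H^0$ is a polynomial of degree at most $d$ in $\theta$. There is $C$ with the following property. For each $\varepsilon\in(0,1)$ there is a length $L$ for which, w.h.p., some invertible compensator of rank at most $r$ satisfies*

$$
\operatorname{err}(\theta)\le\varepsilon\quad\text{and}\quad\|f(\theta)\|\le C\qquad\text{for every }\theta\in\Theta .
$$

The filter in (b) is a combination of the first $r+1$ monomials, so a more expressive scheduling network cannot move the threshold. Part (a) does not require $H^0$ to be polynomial in $\theta$. With $d=1$, it applies to any uniformly bounded Lipschitz drift after a small Gaussian affine perturbation.

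### 4.2 Dependence on the number of joints

**Proposition 1 (values of the capacity).** *If $r+1=\binom{D+p}{p}$ for an integer $D\ge0$, then*

$$
\lambda_r=\prod_{i=1}^d\frac{D+i}{D+p+i}. \tag{4}
$$

*In particular, $\lambda_r=(r+1)/(r+1+d)$ for one joint. For fixed $d$ and $\lambda\in(0,1)$, let $r_p$ be the least $r$ with $\lambda_r>\lambda$, and put $\rho=\lambda^{1/d}$. Then*

$$
\lim_{p\to\infty}r_p^{1/p}=\frac{\rho^{-\rho/(1-\rho)}}{1-\rho}>1 .
$$

*The same limit holds for the least $r$ with $\lambda_r\ge\lambda$.*

For linear drift and $\lambda=1/2$ the limit is 4. A principal component analysis of each unit's waveform variation would find only $p$ directions, while its filter needs $4^{p+o(p)}$. Low-dimensional waveform variation therefore does not by itself justify a low-rank compensator.

Stacking Woodbury layers does not avoid this cost, since the width is at most one plus the sum of their ranks. Scheduling the other factor does avoid it. If $A(\theta)=I+uv(\theta)^\top$ and $u^\top w=1$, then $A(\theta)^\top w=w+v(\theta)$ is unrestricted. This choice gives up the fixed subspace that regularises the filter, and it is invertible only where $1+u^\top v(\theta)\neq0$.

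### 4.3 Finite arrays

Let $r^*$ be the least rank of a compensator that isolates the target at almost every posture, with $r^*=\infty$ if there is none.

**Theorem 2 (generic rank).** *Assume (A2).*

*(a) If $kN>m\mu(k)$, then $r^*\le k-1$.*

*(b) If $k(N-k)<(m-k+1)\mu(k)$ for all $1\le k\le r+1$, then $r^*>r$.*

*(c) If $p=1$ and $N\ge m+d$, then*

$$
r^*=\left\lfloor\frac{dm}{N-m}\right\rfloor .
$$

*(d) Suppose that $k$ is the least integer with $kN>M\mu(k)$, and that $kN-M\mu(k)>\mu(k)^2/4$. Then an invertible compensator of rank at most $k-1$ achieves $H^\top f=e_1$ at every posture.*

*The lower bounds hold even if isolation is required only on a set of postures of positive measure.*

None of these bounds depends on the MUAP length $Q$. Table 1 evaluates them at the largest channel and unit counts of the benchmark in [1].

**Table 1.** Bounds on $r^*$ under (A2) for $N=320$ and $M=101$, from Eq. 2 and Theorem 2.

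| Drift degree | One joint | Two joints | Three joints |
|---|---|---|---|
| $d=1$ | 0 | 0 | 2 |
| $d=2$ | 0 | 3–4 | 12–15 |
| $d=3$ | 1 | 7–8 | 27–48 |

At these sizes and with one joint, rank 3 returns the exact noiseless spike train for every $d\le8$, by part (d). It cannot isolate the unit for $d=9$, by part (c). In comparison, inverting the whole drift without PCA truncation needs rank at least 101, because $H_0(\theta)-H_0(\theta')$ generically has full column rank.

## 5 Limitations

The results describe which filters exist when the mixing is known and the posture is held. They do not show that a blind algorithm finds these filters, and they do not model movement within one filter window. The constructions use untruncated preprocessing and may need much longer filters than those in [1]. Real MUAPs are spatially smooth and need not behave generically, so Table 1 is a statement about the model. We report no experiments.

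The floor $c$ comes from a compactness argument. It is not explicit, and it may be very small when $\tau$ is small or $p$ is large. The exponential law takes $N\to\infty$ before $p\to\infty$. We do not settle the boundary case $\lambda=\lambda_r$ or close the finite-size gaps for several joints.

## 6 Conclusion

For large arrays with polynomial drift and a Gaussian component, a rank-$r$ compensator has a capacity of $\lambda_r$ units per channel, and monomial schedules attain it. With one joint, a small rank can suffice even when the drift has full rank. With several joints, the rank needed at a fixed ratio of units to channels grows exponentially, already for linear drift.

## Appendix A: Rank under time-varying convolutive mixing

### A.1 Setup and expansion

**Lemma 1 (realising a filter).** *Let $W_{\rm pre}$ be invertible and $f(\theta)=f_0+F\psi(\theta)$, where $F$ has $r$ columns. Some compensator of rank at most $r$ is invertible and has filter $f(\theta)$ wherever $f(\theta)\ne0$.*

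*Proof.* By a change of coordinates, take $W_{\rm pre}=I$. If $f_0$ is outside the column space of $F$, choose $u$ with $u^\top f_0=1$ and $F^\top u=0$. Set $w=f_0$, $V=F$ and $U=u\psi^\top$. Then $A^\top w=f$ and $\det A=1$.

Otherwise, let the columns of $V$ be an orthonormal basis of that column space, and let $w$ be the first of them. Choose an invertible $R(\theta)$ with first column $V^\top f(\theta)$, and set $A^\top=I+V(R-I)V^\top$. Then $A^\top w=f$ and $\det A=\det R$. $\square$

**Coefficient form.** Suppose that $H=\sum_a\phi_a(\theta)H^{(a)}(z)$. Let $S_a$ be the $\mu(k)\times k$ matrix of multiplication by $\phi_a$ from $\mathcal W_k$ to $\mathcal W_k\mathcal P$, in monomial bases. For a filter $f=F(z)(u_1,\dots,u_k)^\top$, the coefficient matrix of $H^\top f$ is $\mathcal T(z)F(z)$, where

$$
\mathcal T(z)F=\sum_aH^{(a)}(z)^\top FS_a^\top,\qquad 
\mathcal T(z)^\top Y=\sum_aH^{(a)}(z)\,YS_a . \tag{5}
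$$

Let $Y_0$ be the coefficient matrix of the constant response $e_1$. Since $u_1=1$, Lemma 1 realises these filters at rank at most $k-1$.

**Direct sums.** For operators $B_1,\dots,B_n$ and a subspace $\mathcal X$, write $B\mathcal X=\sum_aB_a\mathcal X$. Suppose that the operators act separately on the two summands of a direct sum. Let $\mathcal X_1$ be the projection of $\mathcal X$ to the first summand, and $\mathcal X_2$ its intersection with the second. Then

$$
\dim\mathcal X=\dim\mathcal X_1+\dim\mathcal X_2,\qquad 
\dim B\mathcal X\ge\dim B\mathcal X_1+\dim B\mathcal X_2. \tag{6}
$$

Indeed, $B\mathcal X$ projects onto $B\mathcal X_1$, and the kernel of this projection contains $B\mathcal X_2$.

**Lemma 2 (expansion).**

*(a) If $\mathcal W$ is a real subspace of dimension at most $r+1$ in a torsion-free $\mathbb R[\theta]$-module, then $\dim\mathcal{WP}\ge\dim\mathcal W/\lambda_r$.*

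*(b) Let $\lambda>0$, and let $k$ be the least integer with $\delta=k-\lambda\mu(k)>0$. Every nonzero subspace $\Lambda$ of $\mathbb R^{\mu(k)}$ satisfies $\dim S^\top\Lambda\ge\lambda\dim\Lambda+\delta$. The same holds over $\mathbb C$.*

*Proof.* (a) The module generated by $\mathcal W$ is finitely generated and torsion-free, so it embeds in a finite direct sum of copies of $\mathbb R[\theta]$. Repeated use of Eq. 6, followed by Eq. 3, gives integers $k_i\le r+1$ with sum $\dim\mathcal W$ such that

$$
\dim\mathcal{WP}\ge\sum_i\mu(k_i)\ge\sum_ik_i/\lambda_r .
$$

(b) Put $b=\dim S^\top\Lambda$. The annihilator $\mathcal W'\subseteq\mathcal W_k$ of $S^\top\Lambda$ has dimension $k-b$, and $\Lambda$ annihilates $\mathcal W'\mathcal P$. Eq. 3 gives $\mu(k-b)\le\mu(k)-\dim\Lambda$, so $b\ge1$. By minimality of $k$,

$$
k-b\le\lambda\mu(k-b)\le\lambda\mu(k)-\lambda\dim\Lambda .\qquad\square
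$$

*Proof of Proposition 1.* By [8, Lemma 2.4], every nonzero space $\mathcal W$ of polynomials of degree at most $D$ satisfies

$$
\frac{\dim\mathcal{WP}}{\dim\mathcal W}\ge\binom{D+d+p}{p}\Big/\binom{D+p}{p},
$$

with equality for the full space. Applying this to each $\mathcal W_k$ with $k\le\binom{D+p}{p}$ gives Eq. 4.

Let $D$ be least such that the product in Eq. 4 exceeds $\lambda$. The product lies between the $d$-th powers of its first and last factors, so $D/(D+p)\to\rho$. Since $\lambda_r$ is nondecreasing in $r$, for large $p$ we have

$$
\binom{D-1+p}{p}\le r_p<\binom{D+p}{p}.
$$

Stirling's formula gives the limit. The argument with a weak inequality is identical. $\square$

### A.2 The capacity threshold

In Lemmas 3 and 4, complex Hilbert spaces are treated as real ones, using the real part of the inner product. For operators $B_a$ and a tuple $g=(g_1,\dots,g_j)$, let $\Gamma(g)$ be the Gram matrix of the $nj$ vectors $B_ag_b$.

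Let $\mathcal G(j,\epsilon)$ consist of the measurable functions $g:\Theta\to\mathbb C^j$ such that:

- $\|g\|_{L^2}\le1$ and $|g(\theta)|^2\le2(r+1)$ everywhere;
- the Gram matrix of $g_1,\dots,g_j$ is at least $\epsilon^2I$;
- the real parts of the $g_b$ span at most $r+1$ dimensions, as do the imaginary parts.

**Lemma 3 (stable expansion).** *Let $B_a$ be multiplication by $\phi_a$. For every $j\geq1$ and $\epsilon>0$ there is $\gamma>0$ such that, for all $g\in\mathcal G(j,\epsilon)$, at least $\lceil j/\lambda_r\rceil$ eigenvalues of $\Gamma(g)$ are at least $\gamma$.*

*Proof.* Consider all probability measures $\pi$ on $\Theta\times\{y\in\mathbb C^j:|y|^2\le2(r+1)\}$ with uniform first marginal whose coordinate functions $y_b$ satisfy the listed conditions in $L^2(\pi)$. This set contains the law of $(\theta,g(\theta))$ for each $g\in\mathcal G(j,\epsilon)$. It is weakly compact, because the conditions are closed conditions on second moments. The Gram matrix $\Gamma(\pi)$ of the functions $\phi_ay_b$ is continuous in $\pi$. It therefore suffices to show that its rank is always at least $j/\lambda_r$.

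A nonzero polynomial is nonzero at almost every posture, so $L^2(\pi;\mathbb R)$ is a torsion-free $\mathbb R[\theta]$-module. The real span $\mathcal X$ of the $y_b$ is a $j$-dimensional subspace of $L^2(\pi;\mathbb R)\oplus iL^2(\pi;\mathbb R)$. Both parts $\mathcal X_1,\mathcal X_2$ in Eq. 6 have dimension at most $r+1$. Lemma 2(a) now gives $\operatorname{rank}\Gamma(\pi)=\dim\mathcal{XP}\ge j/\lambda_r$. $\square$

For the next lemma, fix real Hilbert spaces $\mathcal H,\mathcal K$ and bounded operators $B_a:\mathcal H\to\mathcal K$. Let $N_1/N\to\alpha_1>0$ and $N_2/N\to\alpha_2>0$, and set

$$
T_z=T_z^0+\frac\tau{\sqrt N}\sum_aG_a\otimes B_a:\ \mathcal H^{N_1}\to\mathcal K^{N_2},\qquad z\in\mathbb T .
$$

Here the $G_a$ are independent standard Gaussian $N_2\times N_1$ matrices. The family $T^0_z$ is deterministic, with norm and Lipschitz constant bounded independently of $N$. Since $\|G_a\|=O(\sqrt N)$ w.h.p., a fixed constant $C_1$ bounds the norm and Lipschitz constant of $T_z$ w.h.p.

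An element $X\in\mathcal H^{N_1}=\mathbb R^{N_1}\otimes\mathcal H$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$. Its rank-$j$ truncation is $X_j=Eg$, where $g=E^\top X$ and $E$ is a real $N_1\times j$ matrix with orthonormal columns.

**Lemma 4 (random operators).**

*(a) Fix $\gamma>0$ and positive integers $j,\nu$ with $\nu\alpha_2>j\alpha_1$. There is $\eta>0$ with the following property. If $g\in\mathcal H^j$ is fixed, $\|g\|\le1$, and $\nu$ eigenvalues of $\Gamma(g)$ are at least $\gamma$, then w.h.p. $\|T_zEg\|\ge\eta$ for all $z$ and all real $E$ with orthonormal columns.*

*(b) For each $N$, consider a class of unit vectors $X$ of rank at most a fixed $\kappa$. Suppose that for each $j\le\kappa$ and $\epsilon>0$ there is $\eta(j,\epsilon)>0$ such that, w.h.p., $\|T_zX_j\|\ge\eta(j,\epsilon)$ for all $z$ and all $X$ in the class with $\sigma_j\ge\epsilon$. Then there is $c_1>0$ such that, w.h.p., $\|T_zX\|\ge c_1$ for all $z$ and all $X$ in the class.*

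*Proof.* (a) Fix $z$ and $E$. The matrices $G_aE$ are independent and standard Gaussian. Hence the $N_2$ entries of $T_zEg$ are independent Gaussian vectors, and each covariance has the nonzero eigenvalues of $\tau^2\Gamma(g)/N$. Project every entry on its top $\nu$ covariance directions. The result is a Gaussian vector in dimension $\nu N_2$ with covariance at least $\tau^2\gamma I/N$. Multiplying its maximal density by the volume of a ball gives

$$
\Pr\big(\|T_zEg\|\le2\eta\big)\le\left(\frac{4e\eta^2N}{\tau^2\gamma\,\nu N_2}\right)^{\nu N_2/2}\le(C_2\eta)^{\nu N_2}.
$$

For $\eta<1$, the pairs $(z,E)$ have an $\eta/C_1$-net with at most $(C_3/\eta)^{jN_1+1}$ points, in the metric $|z-z'|+\|E-E'\|_F$. The constants $C_2,C_3$ do not depend on $g$, $\eta$ or $N$. Because $\nu\alpha_2>j\alpha_1$, the union bound over the net tends to zero for a sufficiently small fixed $\eta$. Passing from the net to an arbitrary pair loses at most $\eta$.

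(b) Define $\epsilon_1=\kappa^{-1/2}$ and $\epsilon_{j+1}=\eta(j,\epsilon_j)/(2C_1\sqrt\kappa)$. The finitely many events for the pairs $(j,\epsilon_j)$ hold together w.h.p. Given $X$, let $j\le\kappa$ be the largest index with $\sigma_j\ge\epsilon_j$. Such an index exists because $\sigma_1\ge\epsilon_1$. Then $\|X-X_j\|\le\sqrt\kappa\,\epsilon_{j+1}$, so $\|T_zX\|\ge\eta(j,\epsilon_j)/2$. Take the minimum over $j$. $\square$

*Proof of Theorem 1(a).* Take $\mathcal H=\mathcal K=L^2(\Theta;\mathbb C)$, let $B_a$ be multiplication by $\phi_a$, and set $(T_zX)(\theta)=J(\theta,z)^\top X(\theta)$. Then $\alpha_1=1$ and $\alpha_2=\lambda$. Enlarge $C_1$ so that, w.h.p., it also bounds the norm and Lipschitz constant of $H$ on $\Theta\times\mathbb T$.

*Step 1: uniformity over schedules.* Fix $j$ and $\epsilon$. Since $\lambda\lceil j/\lambda_r\rceil>j$, Lemmas 3 and 4(a) give one constant $\eta$ that works for each fixed $g\in\mathcal G(j,\epsilon)$.

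Put $\delta=\eta/(6C_1)$, and partition $\Theta$ into finitely many cells $\Omega$ of diameter at most $\delta$. Let $\bar T_z$ be $T_z$ with $J$ frozen at one point $\theta_\Omega$ of each cell. Then $\|T_z-\bar T_z\|\le C_1\delta$, and

$$
\|\bar T_zEg\|^2=\sum_\Omega\operatorname{tr}\big(K_\Omega^*K_\Omega R_\Omega(g)\big),\qquad 
K_\Omega=J(\theta_\Omega,z)^\top E,\quad R_\Omega(g)=\int_\Omega gg^*\,d\theta .
$$

The tuples $(R_\Omega(g))_\Omega$ form a bounded subset of a finite-dimensional space. So there is a finite set $\mathcal G_0\subseteq\mathcal G(j,\epsilon)$, independent of $N$, such that every $g$ has some $g'\in\mathcal G_0$ with

$$
\sum_\Omega\|R_\Omega(g)-R_\Omega(g')\|_{\rm tr}\le\delta^2 .
$$

The squared norms of $\bar T_zEg$ and $\bar T_zEg'$ differ by at most $C_1^2\delta^2$, so the norms differ by at most $C_1\delta$. Apply Lemma 4(a) to each member of $\mathcal G_0$. W.h.p., simultaneously for all $g\in\mathcal G(j,\epsilon)$, $z$ and $E$,

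$$
\|T_zEg\|\ge\eta-3C_1\delta=\eta/2 .
$$

*Step 2: one frequency.* Consider the unit vectors $X\in\mathcal H^N$ of the form $X(\theta)=F\psi(\theta)$, where $F$ is a complex matrix with at most $r+1$ columns, $\psi$ is real, and $|X(\theta)|^2\le2(r+1)$ everywhere. They have rank at most $2(r+1)$. If $\sigma_j\ge\epsilon$, the truncation $X_j=Eg$ has $g\in\mathcal G(j,\epsilon)$. Step 1 and Lemma 4(b) give $\|T_zX\|\ge c_1$ for all such $X$ and all $z$, w.h.p.

*Step 3: arbitrary filter length.* Let $f$ have width at most $r+1$. If $f\equiv0$, the error is 1. Otherwise write

$$
f(\theta,z)=\|f(\theta)\|\,F(z)\psi(\theta),
$$

where the columns of $F$ are an orthonormal basis of the span of the filters and $\psi(\theta)$ is a measurable real unit vector. Put $X_z=F(z)\psi$. Parseval's identity gives

$$
\int_{\mathbb T}\|X_z\|^2=1,\qquad\int_{\mathbb T}\|F(z)\|_F^2\le r+1 .
$$

The frequencies with $\|F(z)\|_F^2>2(r+1)\|X_z\|^2$ therefore contribute at most $1/2$ to the first integral. At every other frequency with $X_z\ne0$, Step 2 applies to $X_z/\|X_z\|$. Hence the normalised crosstalk $\chi(\theta)=\|J(\theta,\cdot)^\top F\psi(\theta)\|^2$ satisfies $\int_\Theta\chi\ge c_1^2/2$.

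If $\|f(\theta)\|\ge1/(2C_1)$, the interference alone gives $\operatorname{err}(\theta)\ge\chi(\theta)/(4C_1^2)$. Otherwise $\|H^\top f\|\le1/2$, so $\operatorname{err}(\theta)\ge1/4\ge\chi(\theta)/(4C_1^2)$. Integrating proves (a) with $c=\min\{1,c_1^2/(8C_1^2)\}$. $\square$

*Proof of Theorem 1(b).* Let $k$ be least with $k>\lambda\mu(k)$, so that $k\le r+1$. Apply Lemma 4 to $T_z=\mathcal T(z)^\top$ from Eq. 5, with

$$
\mathcal H=\mathbb C^{\mu(k)},\quad\mathcal K=\mathbb C^k,\quad B_a=S_a^\top,\quad\alpha_1=\lambda,\quad\alpha_2=1 .
$$

The deterministic part has the required bounds, because the coefficients of $H^0$ in $\theta$ are fixed linear combinations of its values at finitely many postures.

By Lemma 2(b) and Eq. 6, every nonzero real subspace $\Lambda\subseteq\mathcal H$ has $\dim S^\top\Lambda>\lambda\dim\Lambda$. The tuples $g\in\mathcal H^j$ with $\|g\|\le1$ and Gram matrix at least $\epsilon^2I$ form a compact set. On this set, eigenvalue number $\lfloor\lambda j\rfloor+1$ of $\Gamma(g)$, in decreasing order, is positive and hence at least some $\gamma>0$. Take $\eta$ from Lemma 4(a) and apply that lemma on a finite $\eta/(2C_1)$-net of the set. This verifies the hypothesis of Lemma 4(b) for all unit vectors, with $\kappa=2\mu(k)$.

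Thus, w.h.p., $\mathcal T(z)$ is onto for all $z\in\mathbb T$, and its right inverse $\mathcal T^+=\mathcal T^*(\mathcal T\mathcal T^*)^{-1}$ has norm at most $1/c_1$. The function $F^\infty(z)=\mathcal T(z)^+Y_0$ is bounded by $1/c_1$ and has a Lipschitz constant independent of $N$. Its Fourier coefficients are real, because $\mathcal T(\bar z)=\overline{\mathcal T(z)}$.

The Fejér means $F_\ell$ of $F^\infty$ obey the same bound and converge uniformly, at a rate independent of $N$. Take $f=z^\ell F_\ell(z)(u_1,\dots,u_k)^\top$, which has length $2\ell+1$. Monomials are bounded by 1 on $\Theta$, so

$$
\|f(\theta)\|\le\sqrt k/c_1,\qquad
\operatorname{err}(\theta)\le\mu(k)\,C_1^2\sup_z\|F_\ell(z)-F^\infty(z)\|_F^2 .
$$

Choose $\ell$ so that the last expression is at most $\varepsilon$. Since $\varepsilon<1$, the filter is nonzero at every posture, and Lemma 1 applies. $\square$

### A.3 Finite arrays

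*Proof of Theorem 2(a).* A filter of length $L$ with coefficients in $\mathcal W_k$ has $kNL$ parameters. The identity $J^\top f=0$ imposes at most $m\mu(k)(L+Q-1)$ homogeneous linear equations. For large $L$ there is a nonzero solution, chosen using $J$ alone. The linear map $h\mapsto h^\top f$ is nonzero, so $h^\top f$ is a nonzero polynomial in $(\theta,z)$ for almost every $h$. It is then nonzero in $z$ at almost every posture. Fubini's theorem and Lemma 1 finish the proof. $\square$

For the lower bounds, let $\mathcal Z_k$ be the set of $m\times k$ matrices $B(\theta)$ with entries in $\mathcal P$ that have the following two properties. First, $B$ has rank $k-1$ over $\mathbb R(\theta)$. Second, the entries of a nonzero polynomial kernel vector $\psi$ are linearly independent over $\mathbb R$. The second property says that appending any nonzero constant row raises the rank, so $\mathcal Z_k$ is semialgebraic. Codimensions are taken in $\mathcal P^{m\times k}$.

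**Lemma 5 (removing the schedule).** *Assume (A2). Suppose that $\operatorname{codim}\mathcal Z_k>k(N-k)$ for all $1\le k\le\min(r+1,N)$. Then no filter of width at most $r+1$ isolates the target on a set of positive measure.*

*Proof.* Suppose that such a filter exists, and let the columns of $F(z)$ be a basis of its span. The linear map $c\mapsto J(\theta,z)^\top F(z)c$ has a matrix that is polynomial in $\theta$. It fails to be injective on a set of positive measure, so it also fails to be injective over $\mathbb R(\theta)$. Let $c(\theta)$ be a nonzero polynomial kernel vector. The lowest nonzero coefficient in $z$ of $F(z)c(\theta)$ is a polynomial null vector of $J(\theta,0)^\top$, of width at most $r+1$.

Choose a nonzero polynomial null vector of least width $k$. Write it as $E\psi(\theta)$, with $E$ of size $N\times k$ and rank $k$. The entries of $\psi$ are independent. The matrix $B=J(\theta,0)^\top E$ has rank $k-1$, since a larger kernel would contain a nonzero vector with last entry zero, giving smaller width. Thus $B\in\mathcal Z_k$.

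After permuting channels and changing basis, $E$ has upper block $I_k$ and some lower block $E'$. Write $J(\theta,0)^\top=[J_1\ \ J_2]$ accordingly. Then $J_1=B-J_2E'$, so $J(\theta,0)$ is determined by $(B,J_2,E')$ and the permutation. It therefore lies in a semialgebraic set of dimension at most

$$
\dim\mathcal Z_k+nm(N-k)+k(N-k)<nmN .
$$

The finite union of these sets has measure zero. $\square$

*Proof of Theorem 2(b).* For $k\le N$, the hypothesis forces $k\le m$. By Lemma 5 it suffices to prove

$$
\operatorname{codim}\mathcal Z_k\ge(m-k+1)\mu(k). \tag{7}
$$

Choose $B$ in a smooth stratum of maximal dimension, with kernel vector $\psi$. Order its rows so that the first $k-1$ are independent over $\mathbb R(\theta)$.

Let $\dot B$ be the velocity of a curve through $B$ in the stratum. At a posture where $B(\theta)$ has rank $k-1$, a kernel vector can be chosen differentiably along the curve. Differentiating shows that $\dot B(\theta)\psi(\theta)$ lies in the column space of $B(\theta)$. At almost every posture, a vector in that column space is determined by its first $k-1$ entries. So if the first $k-1$ rows of $\dot B$ vanish, then $\dot B\psi=0$.

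Let $\mathcal W$ be the $k$-dimensional span of the entries of $\psi$. Choose a subspace $\mathcal C\subseteq\mathcal P^k$ that $c\mapsto c^\top\psi$ maps isomorphically onto $\mathcal{WP}$. Consider the matrices whose first $k-1$ rows vanish and whose other rows lie in $\mathcal C$. They form a space of dimension $(m-k+1)\dim\mathcal{WP}$ that meets the tangent space only in zero. Eq. 3 gives Eq. 7. $\square$

*Proof of Theorem 2(c).* Here $\mu(k)=k+d$. Put $D=\lfloor dm/(N-m)\rfloor$, and note that $D\le m$. Part (a) with $k=D+1$ gives $r^*\le D$. For the converse, fix $1\le k\le D$ and $B\in\mathcal Z_k$, with kernel vector $\psi$.

We use Forney's minimal basis theorem [7]. The rational rows annihilating $\psi$ have a polynomial basis $R_1,\dots,R_{k-1}$, of degrees $a_i$, with the following property. Every polynomial row in their span equals $\sum_ic_iR_i$ with polynomial $c_i$, and has degree $\max_i(\deg c_i+a_i)$.

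Hence $B=CR$, where column $i$ of $C$ has degree at most $d-a_i$. Independence of the entries of $\psi$ gives $a_i\ge1$. Every column of $C$ is nonzero, because $B$ has rank $k-1$, so $a_i\le d$.

For each of the finitely many degree lists, the pairs $(C,R)$ with these degree bounds and $R$ of full row rank form a set of dimension at most

$$
\sum_{i=1}^{k-1}\big[m(d-a_i+1)+k(a_i+1)\big]\le(k-1)(md+2k).
$$

The inequality uses $k\le m$ and $a_i\ge1$.

The polynomial matrices $Y$ with $\deg Y_{ij}\le a_i-a_j$ form an algebra with identity. Its dimension is $\sum_{i,j}\max(a_i-a_j+1,0)\ge(k-1)^2$, since each diagonal term is 1 and each pair of opposite terms sums to at least 2. Its invertible elements act freely by $(C,R)\mapsto(CY^{-1},YR)$, preserving the degree bounds and the product. Every fibre of the product map thus has dimension at least $(k-1)^2$. It follows that $\dim\mathcal Z_k\le(k-1)(md+k+1)$, and so

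$$
\operatorname{codim}\mathcal Z_k\ge m(k+d)-k^2+1 .
$$

Since $k\le D$ implies $kN\le m(k+d)$, this exceeds $k(N-k)$. Lemma 5 excludes every width at most $D$, so $r^*\ge D$. $\square$

*Proof of Theorem 2(d).* Write $\mu=\mu(k)$ and $\Delta=kN-M\mu$. Let $\mathcal B$ be the algebraic set of constant complex tuples $(H^{(a)})_a$ for which the map $\mathcal T$ in Eq. 5 is not onto. A tuple lies in $\mathcal B$ exactly when $\sum_aH^{(a)}YS_a=0$ for some nonzero $M\times\mu$ matrix $Y$.

Suppose that $Y$ has rank $j$ and row space $\Lambda$. The equation imposes $\dim S^\top\Lambda$ independent linear conditions on each of the $N$ rows of $[H^{(1)}\cdots H^{(n)}]$. By Lemma 2(b) with $\lambda=M/N$, this gives at least $Mj+\Delta$ conditions in total. Matrices of rank $j$, taken up to scale, form a variety of dimension $j(M+\mu-j)-1$. Therefore

$$
\operatorname{codim}\mathcal B\ge\min_j\big[\Delta-j(\mu-j)+1\big]\geq\Delta-\mu^2/4+1>1 .
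$$

Fix the coefficients of $H$ at positive lags. The lag-zero tuples for which $(H^{(a)}(z))_a\in\mathcal B$ at some $z\in\mathbb C$ form a polynomial image of $\mathcal B\times\mathbb C$. They lie in a proper algebraic subset, whose real points have measure zero.

For almost every $H$, the matrix $\mathcal T(z)$ is thus onto at every complex $z$. Its maximal minors are then coprime in $\mathbb R[z]$. Bézout's identity and Cramer's rule give a real polynomial $F(z)$ with $\mathcal T(z)F(z)=Y_0$. The corresponding filter satisfies $H^\top f=e_1$ at every posture. It never vanishes, so Lemma 1 realises it with an invertible compensator of rank at most $k-1$. $\square$
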